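\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algo}{\textsc{LeaderWatch}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{\bf Optimal Dynamic Regret for Non-Stationary Stochastic Bandits\\ with a Fractional Count of Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed stochastic bandits whose mean rewards may change in each of $N$ time steps. If the optimal arm changes $S$ times, dynamic regret $\sqrt{KN(S+1)}$ is known to be attainable, up to polylogarithmic factors, without knowing $S$. We replace $S+1$ by a count that can be smaller by a factor of order $K$, and we remove the logarithms. Split the horizon into segments, let $m_i\ge1$ be the number of arms that are $\eps$-optimal throughout segment $i$, and put $H=\sum_i 1/m_i$. We give an algorithm that knows only $K$ and $N$ and has expected dynamic regret $O(\eps N+\sqrt{KN(1+H)})$, simultaneously for all partitions and all $\eps\ge0$. The bound is always $O(\sqrt{KN(S+1)})$, and it is $O(\sqrt{N(K+S)})$ when a constant fraction of the arms is optimal in each segment. The term $\sqrt{KNH}$ is necessary for every profile of multiplicities $m_i\le K/2$. The term $\sqrt{KN}$ is necessary for every algorithm that is minimax optimal on stationary problems.
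\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner picks one of $K$ arms in each of $N$ time steps and sees the reward of that arm only. When the reward distributions vary over time, the natural benchmark plays an optimal arm in every step. The learner's shortfall against this benchmark is its \emph{dynamic regret}.

How small this regret can be depends on how change is measured. Early guarantees need a known bound on the number of changes \citep{auer2002,garivier2011} or on the total variation of the means \citep{besbes2014}. Such knowledge was later shown to be unnecessary \citep{ago2019,chen2019,wei2021}. \citet{agl2022} then showed that it suffices to count the $S$ changes of the optimal arm: without knowing $S$, their \textsc{ArmSwitch} algorithm has regret $O(\sqrt{KN(S+1)}\log^2(KN))$. Independently, \citet{sk2022} obtained $\widetilde O(\sum_i\sqrt{KN_i})$, where the $N_i$ are the lengths of the phases between $\widetilde L\le S$ \emph{significant shifts}. They left open whether adaptive procedures can avoid the logarithms. Recently, \citet{zhang2026} achieved $O(\sqrt{KN(S+1)}\log^4N)$ against every arm sequence with $S$ switches, for all $S$ at once. These results concern oblivious environments, a restriction that cannot be dropped \citep{mz2021}.

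These bounds charge each counted switch for a search among all $K$ arms. Yet if $m$ arms are good after a switch, about $K/m$ candidates should be enough. Suppose that half of the arms have mean $1$, the other half have mean $0$, and the halves trade places at $S$ evenly spaced times. For $K=S=\sqrt N/2$, the number of significant shifts and the total variation are both of order $S$. All the bounds above are then linear in $N$, while ours is $O(N^{3/4})$.

If $m$ is known and is the same in all segments, one can subsample the arms. Adapting to an unknown $m$ is impossible even in stationary problems \citep{zhu2020,ji2026}; see also \citet{lattimore2015}. We show that the price of adaptation is paid only once. Our algorithm, \algo{}, has regret
\[
O\Bigg(\eps N+\sqrt{KN\Big(1+\sum_i \frac1{m_i}\Big)}\Bigg),
\]
where $m_i$ arms are $\eps$-optimal throughout segment $i$. It knows neither the segments, nor the $m_i$, nor $\eps$. The full statement, Theorem~\ref{thm:regret}, also allows segments with $m_i=0$, and so yields $O(\sqrt{KN(\widetilde L+1)})$. No structure on the arms is given to the learner. This differs from the known arm classes of \citet{levy2026} and from the infinite-armed model of \citet{sukkim2025}, where initial means are drawn from a reservoir.

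We take from \citet{ago2019}, \citet{agl2022} and \citet{sk2022} the idea of revisiting arms at random times. Like \citet{zhang2026}, we look for evidence that a main learner can be beaten and explore faster when such evidence accumulates. Our basic test follows a random arm until it falls behind, in the spirit of \citet{page1954} and \citet{berry1997}. Its random duration covers all time scales at once.

The main difficulty is that finding a better arm does not reveal how hard it was to find. The learner may have missed it for a long time, or it may be one of many. To measure the regret, we therefore keep following the arms that pass the test. Many of them may witness the same regret, so each one is charged for the gains of the older ones and is dropped if it cannot cover the charge. This rule is reminiscent of the counters of \citet{misra1982} and of pool eviction in \citet{peng2023}. Older arms are never affected by younger ones, which lets us condition on their entire future in the analysis.

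\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $[s:t]=\{s,\ldots,t\}$. For a per-step quantity $z_t$ and a set of steps $J$, we let $z_J=\sum_{t\in J}z_t$. For a cumulative quantity $Z$, its increment over an interval $J$ is $Z(J)$, and its increment in the current step is $\Delta Z$. Powers of two are $1,2,4,\ldots$. The letter $C$ denotes a universal constant whose value may vary between occurrences.

\section{Problem setting}

There are $K\ge2$ arms and a known horizon $N$. A distribution on $[0,1]$ with mean $g_t(a)$ is fixed in advance for each step $t$ and arm $a$. In step $t$ the learner plays $A_t$ and observes an independent draw $r_t$ from the corresponding distribution. The gap of arm $a$ and the dynamic regret are
\[
c_t(a)=\max_{a'}g_t(a')-g_t(a),\qquad R_N=\sum_{t=1}^N c_t(A_t).
\]
Let $S$ be the smallest number of switches in a sequence of optimal arms.

Take any $\eps\ge0$ and any partition of $[N]$ into intervals $I_1,\ldots,I_k$, called \emph{segments}. Define
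\begin{equation}\label{eq:H}
m_i=\big|\{a: c_t(a)\le\eps\text{ for all }t\in I_i\}\big|,\qquad
H=\sum_{i=1}^k\frac1{\max\{m_i,1\}},\qquad
B=\sum_{i:\,m_i=0}\min_a c_{I_i}(a).
\end{equation}
We call $H$ the \emph{fractional count}. Cutting at the switches of the optimal arm and taking $\eps=0$ gives $B=0$ and $H\le S+1$.

\section{Algorithm}

\algo{} runs in episodes. Each episode has a \emph{scale} $X$, which is the inverse of its exploration rate up to a constant. It lasts at most $KX^2$ steps and spends $O(KX)$ regret on exploration. Within an episode, a \emph{leader process} proposes an arm $b_t$, the \emph{leader}, in every step. A \emph{monitor} compares other arms with the leader and summarizes the evidence against it in a number called its \emph{activity}.

Monitors have two uses. An \emph{outer} monitor runs through the whole episode and helps decide whether the scale is too large. The leader process may use \emph{inner} monitors, one at a time, to decide when to replace the leader. The universal constants $C_1$ and $C_2$ below are fixed in Section~\ref{sec:R2}.

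\begin{algorithm}[ht]
\caption{\algo{}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $X_{\max}$ be the largest power of two with $KX_{\max}^2\le \max\{N,K\}$. Set $X\gets X_{\max}$.
\WHILE{steps remain}
\IF{$X=1$}
\STATE Play arbitrary arms for $K$ steps. This episode raises no alarm.
\ELSE
\STATE Choose the leader process by a fair coin: succession or Tsallis-INF.
\STATE Start this process and an outer monitor afresh.
\FOR{at most $KX^2$ steps}
\STATE Obtain the leader and the queries, play an arm, and return a sign to every query.
\STATE Raise an \emph{alarm} and end the episode if the total activity of all monitors started in it, or some fine activity $Z^x$ of the outer monitor, is at least $C_2KX$.
\ENDFOR
\ENDIF
\STATE After an alarm set $X\gets X/2$. Otherwise set $X\gets\min\{2X,X_{\max}\}$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{One step of a monitor of scale $X$ (its stack and list are initially empty)}
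\label{alg:monitor}
\begin{algorithmic}[1]
\STATE With probability $\lambda=1/(8X)$, \emph{launch} a probe: push a uniformly random arm with count $0$ on the stack.
\STATE The top probe, if any, queries its arm with $d=8$. The $j$th oldest entry in the list queries its arm with $d=2^{j+3}$. Each receives its own sign $Y$.
\STATE For each entry set $W\gets W+dY$, $\;P\gets\max\{P,W\}$, $\;V\gets V+d^2$.
\STATE For each entry set $D\gets D+d^2/X+2\sum_{e\text{ older}}\Delta P_e$.
\STATE Remove all entries with $D\ge W+800X$.
\STATE Add the top probe's sign to its count. Remove the probe if its count is at most $0$.
\STATE If its count equals $X$, empty the stack and \emph{admit} a new entry with $W=P=V=D=0$ to the end of the list. Its arm is the probe's arm with probability $1/2$ and is uniformly random otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{The \algo{} algorithm}

The outer loop is Algorithm~\ref{alg:main}; it stops after step $N$. Its components are as follows.

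\paragraph{Selecting arms.}
Components ask for observations through \emph{queries} $(a,d)$, where $a$ is an arm and $d>0$. In each step at most one query is selected, and $(a,d)$ is selected with probability $1/d$. If a monitor's query is selected, we play $a$ or $b_t$ according to a fair coin. In all other cases we play $b_t$. We then draw $\zeta\in\{-1,1\}$ with mean $2r_t-1$. The selected query receives the sign $Y=\zeta$, except that a monitor's query receives $-\zeta$ if the coin chose the leader. All other queries receive independent fair signs. The queries of one monitor have $\sum1/d\le1/4$, and so do those of the leader process, so this rule is well defined.

\paragraph{The succession process.}
The first leader is uniformly random. Each leader is kept for a period called its \emph{reign} and gets a fresh inner monitor. Let $Z_t$ be the activity of this monitor after $t$ steps of the reign, and define the threshold
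\[
\Theta_t=C_1(X+t/X).
\]
If $Z_t\ge\Theta_t$, the reign ends after that step with probability $\Delta Z/\Theta_t$. The choice of $C_1$ will make this probability at most $1/2$. The successor is the arm of entry $e$ with probability $\Delta P_e/(2\Delta Z)$. With the remaining probability, which is at least $1/2$, it is uniformly random.

\paragraph{The Tsallis-INF process.}
This process handles segments with $m_i=0$. The leader is drawn by Tsallis-INF, which makes the query $(b_t,4)$ and is fed the loss $(1-Y)/2$. We use the following guarantee \citep[Theorem~1, importance-weighted version]{zs2021}. Over $n$ steps, against a randomized adaptive adversary with losses in $[0,1]$, the expected regret of Tsallis-INF to any fixed arm is at most $4\sqrt{Kn}+1$.

\subsection{Comparison of arms}

A monitor (Algorithm~\ref{alg:monitor}) keeps a stack of \emph{probes} and a list of \emph{entries}. Probes search for arms that beat the leader, and only the top probe is queried. Entries measure by how much such arms continue to beat it. An entry has a \emph{score} $W$, a \emph{peak} $P$, a variance bound $V$ and a \emph{debt} $D$. After $t$ steps, the activity of the monitor is
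\[
Z_t=\frac tX+\sum_e\Big(X+P_e+\frac{V_e}X\Big).
\]
The sum is over all entries admitted so far, and removed entries keep their last values.

Advantages smaller than $X$ are recorded separately. Let $x\le X$ be a power of two. For a probe, consider its count minus $1/x$ times the number of its queries, stopped at the first query after which this quantity is nonpositive. The \emph{$x$-height} of the probe is the running maximum of this quantity. The \emph{fine activity} $Z^x$ is the sum of those $x$-heights, over all probes launched so far, that are at least $x$.

An entry with $d\ge800X$ in its first step is removed at once, since then $D\ge800d\ge W+800X$. Positions in the list never increase, and a new entry is placed either first or directly behind one that has survived a step. Hence $d\le1600X$ always. Summing geometric series gives
\begin{equation}\label{eq:jumps}
\text{in one step, $Z$, $Z^x$, and each score and debt change by at most $CX$.}
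\end{equation}

\subsection{Regret of \algo{}}

\begin{theorem}\label{thm:regret}
There are universal constants $C_1,C_2,C$ such that the following holds. For every environment, every $\eps\ge0$ and every partition of $[N]$ into segments, with $H$ and $B$ as in \eqref{eq:H}, \algo{} satisfies
\[
\E[R_N]\le C\Big(\eps N+\sqrt{KN(1+H)}+B\Big).
\]
\end{theorem}

\begin{corollary}
\algo{} satisfies all of the following bounds.
\begin{enumerate}
\item[(i)] $\E[R_N]\le C\sqrt{KN(S+1)}$. If $m$ arms are optimal throughout each of $S+1$ segments, then $\E[R_N]\le C\sqrt{KN(1+S/m)}$.
\item[(ii)] $\E[R_N]\le C\sqrt{KN(\widetilde L+1)}$, where $\widetilde L$ counts the significant shifts of \citet{sk2022}.
\item[(iii)] Suppose that for some $\gamma>0$, in each step and for each $\eps\in(0,1]$, at least $\eps^\gamma K$ arms have gap at most $\eps$. Let $L$ be the number of changes of $g_t$, and let $\mathcal V=\sum_{t<N}\|g_{t+1}-g_t\|_\infty$. Then
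\[
\E[R_N]\le C\sqrt{KN}+C\min\Big\{(L+1)^{\frac1{\gamma+2}}N^{\frac{\gamma+1}{\gamma+2}},\ \mathcal V^{\frac1{\gamma+3}}N^{\frac{\gamma+2}{\gamma+3}}\Big\}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\eps=0$ in (i) and (ii). By definition, each significant phase $I$ has an arm with $c_I(a)\le\sqrt{K|I|}$, so the partition into phases has $B\le\sqrt{KN(\widetilde L+1)}$. For the first bound in (iii), cut at the changes and take $\eps=((L+1)/N)^{1/(\gamma+2)}$. For the second we may assume $\mathcal V>0$. Put $\eps=(\mathcal V/N)^{1/(\gamma+3)}$ and cut $[N]$ into at most $1+\mathcal V/\eps$ segments of variation at most $\eps$. An arm with gap at most $\eps$ at the start of a segment has gap at most $3\eps$ throughout it. With tolerance $3\eps$ we thus have $B=0$ and $H\le1+\mathcal V/(K\eps^{1+\gamma})$.
\end{proof}

In (iii), the cost of non-stationarity does not depend on $K$. The assumption holds with $\gamma=1$, for example, if $g_t$ is $1$-Lipschitz in $a/K$ after some unknown relabeling of the arms.

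Both parts of $\sqrt{KN(1+H)}$ are needed. The next result uses standard arguments \citep{auer2002,lattimore2015,zhu2020} and is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:lower}
(i) Let $1\le m_1,\ldots,m_k\le K/2$, $H=\sum_i1/m_i$ and $N\ge KH$. Every algorithm has $\E[R_N]\ge\sqrt{KNH}/64$ in some environment with $k$ stationary segments, the $i$th of which has $m_i$ optimal arms.

(ii) Suppose an algorithm has $\E[R_N]\le G\sqrt{KN}$ in all stationary environments, where $N\ge1024G^2K$. Then for every $1\le m\le K/2$, it has $\E[R_N]\ge\sqrt{KN}/(128G)$ in a stationary environment with $m$ optimal arms.
\end{theorem}

\section{Analysis}

We first show that the activity of a monitor reflects the regret of the leader, and then prove Theorem~\ref{thm:regret}. Throughout, $\rho_t=c_t(b_t)\in[0,1]$ is the gap of the leader.

\subsection{Useful lemmas}\label{sec:useful}

Given the past and the set $Q$ of queries in step $t$, the vector of signs has the law
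\begin{equation}\label{eq:law}
\P(Y=y)=2^{-|Q|}\Big(1+\sum_{j\in Q}\mu_jy_j\Big),\qquad \sum_{j\in Q}|\mu_j|\le\frac12.
\end{equation}
Here $\mu_j=\E[Y_j]$ equals $(\rho_t-c_t(a))/d$ for a monitor's query $(a,d)$, and $(2g_t(b_t)-1)/4$ for the query of Tsallis-INF. Marginals of \eqref{eq:law} have the same form. In particular, the law of the leader process does not depend on the outer monitor.

In this subsection we fix one monitor and let it run to step $N$, ignoring alarms. For an inner monitor we also ignore successions and keep the leader fixed. The actual run is an initial part of this extended run.

Let $\cF_s$ contain the history before the monitor was started and the monitor's own history through step $s$. For the outer monitor, let it also contain the \emph{entire} run of the leader process. In both cases the whole sequence $(\rho_t)$ is $\cF_s$-measurable. Let $\cG_s$ contain $\cF_s$ and all signs, past and future, of the entries admitted by step $s$. Both families increase with $s$.

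The first two lemmas are proved in Appendix~\ref{app}. The first says that revealing $\cG_s$ only rescales the remaining comparisons.

\begin{lemma}\label{lem:cond}
There are $\cG_s$-measurable numbers $\kappa_t\in[2/3,2]$, $t>s$, with the following property. Given $\cG_s$ and the monitor's history so far, its coin tosses after step $s$ keep their laws. Moreover, a query $(a,d)$ made in step $t>s$ by a probe, or by an entry admitted after $s$, receives a sign of mean $\kappa_t(\rho_t-c_t(a))/d$.
\end{lemma}

\begin{lemma}\label{lem:sound}
Count time from the start of the monitor.
\begin{enumerate}
\item[(i)] For $u\ge1$, with probability at least $1-2e^{-u}$, we have $Z_t\le C(\rho_{[t]}+t/X+uX)$ for all $t$. Given $\cG_s$ and the history up to the first admission after $s$, the same holds for the activity contributed by this entry and later ones, with time counted from that admission.
\item[(ii)] With probability at least $0.9$, the activity $Z_t$ and all fine activities $Z_t^x$ are at most $C(\rho_{[t]}+KX)$ for all $t\le KX^2$.
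\end{enumerate}
\end{lemma}

The next two lemmas go in the opposite direction: regret of the leader produces activity.

\begin{lemma}\label{lem:probe}
Condition on $\cG_s$. Let $J=[s+1:s']$, $y\ge1$ and $\beta\ge0$ satisfy
\[
\rho_J\ge96y,\qquad \beta|J|\le y,\qquad y+\beta|J|\le X.
\]
The net count of a probe is its count minus $\beta$ times the number of its queries. A probe launched in $J$ \emph{succeeds} when its net count becomes at least $y$, having been positive after each of its queries. Let $\tau$ be the first step of $J$ with a success or an admission, and let $\tau=\infty$ if there is none. Then either $\P(\tau<\infty)\ge1/3$, or for every arm $a$ with $c_J(a)\le4y$,
\[
\P(\text{a probe of arm $a$ succeeds in step }\tau)\ge\frac y{8KX}.
\]
\end{lemma}
\begin{proof}
Assume $\P(\tau<\infty)<1/3$. By Lemma~\ref{lem:cond}, we may read the signs of the probes from a table $Y_t(a)$ with means $\kappa_t(\rho_t-c_t(a))/8$. Its rows, indexed by $t$, are independent of each other and of the launches.

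For $u\ge s$, consider an auxiliary stack that is empty after step $u$ and then uses the same launches and table as the monitor. Once one of its probes succeeds or reaches count $X$, it freezes and stays nonempty forever. Let $U_u$ be the set of steps in $[u+1:s']$ that find this stack empty and have no launch. Up to step $\tau$, a probe launched at $u$ is queried exactly in the steps $\{u\}\cup U_u$ for as long as it lives. Also,
\begin{equation}\label{eq:renew}
U_u=U_s\cap[u+1:s']\qquad\text{if }u\in U_s.
\end{equation}
If an event $E$ does not depend on the launch decision of step $u$, then
\begin{equation}\label{eq:swap}
\P(E,\ \text{arm $a$ is launched at }u)=\frac{\lambda}{K(1-\lambda)}\,\P(E,\ \text{no launch at }u).
\end{equation}

Put $U=\{t\in U_s:t\le\tau\}$. We claim that $\P(t\in U)\ge1/2$ for every $t\in J$. If $t\notin U$, then $\tau<t$, or there is a launch at $t$, or the following happens for some $u<t$ and some $a$. Arm $a$ is launched at $u$, the auxiliary stack started after $s$ is empty just before, and all partial sums of $Y_\cdot(a)$ along $(\{u\}\cup U_u)\cap[u:t-1]$ lie in $[1,X-1]$.

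For fixed $a$, at most $X-1$ steps $u\in U_s$ with $u<t$ have this property of the partial sums. Indeed, by \eqref{eq:renew} their final sums strictly decrease in $u$. Summing \eqref{eq:swap} over $u$ and $a$ therefore gives
\[
\P(t\notin U)\le\frac13+\lambda+\frac{\lambda(X-1)}{1-\lambda}\le\frac13+\frac17<\frac12.
\]

Now fix $a$ with $c_J(a)\le4y$ and let $\Sigma=\sum_{t\in U}(Y_t(a)-\beta)$. The event $\{t\in U\}$ is independent of row $t$, so
\[
\E[\Sigma]\ge\rho_J/24-c_J(a)/4-\beta|J|\ge2y.
\]
Let $E_u$ be the event that $\tau\ge u$, that step $u$ finds the auxiliary stack started after $s$ empty, and that the partial sums of $Y_\cdot(a)-\beta$ along $\{u\}\cup U_u$ reach $y$ and are positive until then. By Lemma~\ref{lem:ladder} and \eqref{eq:renew}, $E_u$ holds for at least $\Sigma-y$ steps $u\in U$. Hence \eqref{eq:swap} yields
\[
\sum_{u\in J}\P(E_u,\ \text{arm $a$ is launched at }u)\ge\frac\lambda K\,\E[\Sigma-y]\ge\frac y{8KX}.
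\]
On the event indexed by $u$, the probe launched at $u$ succeeds in step $\tau$. Until its success, older probes are not queried, younger ones neither succeed nor cause an admission, and its own count is positive and below $y+\beta|J|\le X$. So these events are disjoint, and the lemma follows.
\end{proof}

For $\beta=0$ and $y=X$, the step $\tau$ is the first admission in $J$. An admitted arm is the probe's arm or a uniform one with equal probabilities. Thus both alternatives of the lemma imply that, if $\rho_J\ge96X$ and $c_J(a)\le4X$,
\begin{equation}\label{eq:admit}
\P(\text{the first admission after $s$ occurs in $J$ and admits }a\mid\cG_s)\ge\frac1{16K}.
\end{equation}

Call an interval $J$ a \emph{block} if $900X\le\rho_J\le901X$. Any interval can be cut greedily into blocks and a remainder $J$ with $\rho_J<900X$.

\begin{lemma}\label{lem:entry}
Condition on $\cF_s$. Let $I$ consist of $w$ consecutive blocks starting at $s+1$, where $w\ge2$ is even. Let $M$ be a set of $qK$ arms with $c_I(a)\le wX/8$ for all $a\in M$. Put $p=\P(Z(I)\le wX/8)$. With probability at least $p\min\{1,qw\}/130$, both of the following hold:
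\begin{enumerate}
\item[(a)] an entry with an arm in $M$ is admitted in $I$ and has peak at least $wX$ by the end of $I$;
\item[(b)] $Z(I)\le CwX$.
\end{enumerate}
In particular, $\P(Z(I)>wX/8)\ge\min\{1,qw\}/260$.
\end{lemma}
\begin{proof}
Let $J_1,\ldots,J_w$ be the blocks, let $s_i$ be the step before $J_i$, and write $J_{i:j}=J_i\cup\cdots\cup J_j$. Let $Z^{(i)}$ consist of the time term of $Z$ and the contributions of the entries admitted by step $s_i$. For $i\le w/2$ and $a\in M$, call the pair $(i,a)$ \emph{open} if $Z(J_{1:i-1})\le wX$ and
\begin{equation}\label{eq:open}
Z^{(i)}(J_{i:j})+c_{J_{i:j}}(a)\le(j-i+1)X\qquad\text{for all }j\in[i:w].
\end{equation}
Openness is $\cG_{s_i}$-measurable.

\emph{Many pairs are open.} Suppose $Z(I)\le wX/8$ and fix $a\in M$. The nonnegative numbers $Z(J_j)+c_{J_j}(a)$ sum to at most $wX/4$. Each $i$ violating \eqref{eq:open} starts an interval of indices on which their average exceeds $X$. Going from left to right, we can cover all violating indices by disjoint intervals of this kind. Their total length is at most $w/4$. Hence $(i,a)$ is open for at least $w/4$ values of $i$.

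\emph{An open pair is used.} Let $\iota$ be the first $i$ such that the first admission in $J_i$ admits an arm $a$ with $(i,a)$ open, and let $\iota=\infty$ if there is none. Since $\{\iota\ge i\}\in\cG_{s_i}$, inequality \eqref{eq:admit} gives
\[
\P(\iota<\infty)\ge\frac1{16K}\,\E\big|\{(i,a)\text{ open}:i\le\iota\}\big|\ge\frac{qw}{64}\big(p-\P(\iota<\infty)\big).
\]
Thus $\P(\iota<\infty)\ge p\min\{1,qw\}/65$.

\emph{The admitted entry survives.} Condition on $\cG_{s_i}$ and on a history up to the admission for which $\iota=i$. We show that (a) and (b) hold with probability at least $1/2$. Consider a later step in $J_j$, and put $l=j-i+1$. While the entry is in the list, its value of $d$ is either $16$ or twice that of an older entry. So \eqref{eq:open} implies
\[
V/X\le D\le256\,Z^{(i)}(J_{i:j})\le256\,lX.
\]
Its score is the sum of the terms $\kappa_t(\rho_t-c_t(a))$ plus a martingale. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-3}$ this martingale always exceeds $-V/(2X)-3X$. On that event, if $l'\ge\max\{l-2,0\}$ blocks after $J_i$ are complete, then
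\[
W\ge600\,l'X-2lX-128\,lX-3X\ge(600\,l'-133\,l)X.
\]
Hence $W-D\ge(600\max\{l-2,0\}-389\,l)X\ge-778X$, and the entry is not removed. At the end of $I$ we have $l'=l-1$ and $l\ge w/2+1$, so $W\ge wX$. This is (a).

Openness bounds the activity gained before $J_i$, the increment $Z^{(i)}(J_{i:w})$, and $|J_{i:w}|/X$ by $wX$ each. By Lemma~\ref{lem:sound}(i) with $u=3$, the rest of $Z(I)$ is at most $CwX$ with probability at least $1-2e^{-3}$. This gives (b), and $1-3e^{-3}\ge1/2$.

The last claim is immediate if $p\le1/2$, and follows from (a) otherwise.
\end{proof}

\subsection{Preliminaries to the proof of Theorem~\ref{thm:regret}}

Fix $\eps$ and the segments. If $m_i\ge1$, let $M_i$ be the set of arms counted by $m_i$, and put $\alpha_t=0$ on $I_i$. If $m_i=0$, let $M_i=\{a\}$ for a minimizer $a$ of $c_{I_i}$, and put $\alpha_t=c_t(a)$ on $I_i$. Write $q_i=|M_i|/K$. Then $\alpha_{[N]}=B$, and
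\[
c_t(a)\le\eps+\alpha_t\qquad(t\in I_i,\ a\in M_i).
\]
For an interval $J$, let $h(J)$ be the sum of $1/|M_i|$ over the segments with an endpoint in $J$. Over disjoint intervals these values sum to at most $2H$.

Let $x_*$ be the largest power of two not exceeding $\min\{1/\eps,\sqrt{N/(K(1+H))}\}$. If there is none, the theorem follows from $R_N\le N$. Otherwise $x_*\le X_{\max}$, and it suffices to prove
\begin{equation}\label{eq:goal}
\E[R_N]\le C\,(N/x_*+Kx_*H+B).
\end{equation}
We split $R_N=R_N^{(1)}+R_N^{(2)}$, where $R_N^{(1)}$ is the regret in episodes of scale $X\ge x_*$ and $R_N^{(2)}$ is the rest.

For an episode of scale $X$, let $T$ be its set of steps. Let $T^+\supseteq T$ be the $KX^2$ steps it would occupy without an alarm, truncated at $N$. Statements about one episode are conditional on the history before it. Let $n_X$ be the number of episodes of scale $X$, and let $f_X$ be the number of those that raise an alarm.

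\begin{lemma}\label{lem:episodes}
On every run:
(i) each step lies in $T^+$ for at most four episodes of scale $X$, and $n_X\le5N/(KX^2)$;
(ii) $\sum_X KX^2n_X\le7N$;
(iii) $n_X\le f_{2X}+f_X$ for $X<X_{\max}$.
\end{lemma}
\begin{proof}
After an alarm at scale $X$, the next episode of scale $X$, if any, is immediately preceded by a full-length episode of scale $X/2$. So episodes of scale $X$ start at least $KX^2/4$ steps apart. Together with $KX^2\le N$, this gives (i).

For (ii), the episodes that are the last of their scale contribute at most $4N/3$. The others without an alarm contribute at most $N$. Those with an alarm are matched, as above, to distinct full-length episodes of half their scale, and contribute at most $4N$.

For (iii), an episode of scale $X<X_{\max}$ is entered either after an alarm at scale $2X$ or from scale $X/2$. In the second case the previous episode of scale $X$ raised an alarm.
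\end{proof}

\begin{lemma}\label{lem:cost}
In an episode of scale $X\ge2$, $\E\sum_{t\in T}c_t(A_t)\le\E[\rho_T]+CKX$.
\end{lemma}
\begin{proof}
The conditional expected regret in step $t$ is $\rho_t-\frac12\sum_j\mu_j$, summed over the queries of the monitors. So we need a lower bound on the expected sum of their signs. The signs of a probe sum to at least $-1$, and the expected number of probes is at most $KX$.

For an entry, the weights $1/d$ are nondecreasing in time and at most $1/16$. Summation by parts gives $\sum Y=\sum\Delta W/d\ge-(P-W)/16$, with the final values of $P$ and $W$. The removal rule and \eqref{eq:jumps} give $W\ge-CX$. Hence the signs of all entries sum to at least $-C$ times the total activity. By the alarm rule and \eqref{eq:jumps}, the total activity is at most $CKX$.
\end{proof}

\subsection{Bounding $R_N^{(1)}$}

The outer monitor limits the regret of an episode, whichever leader process is used.

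\begin{lemma}\label{lem:R1}
Consider an episode of scale $X$, and a power of two $x\le X$ with $\eps\le1/x$. Then
\[
\E\sum_{t\in T}c_t(A_t)\le C\,\E\big[KX^2/x+Kx\,h(T)+\alpha_T\big].
\]
\end{lemma}
\begin{proof}
The case $X=1$ is trivial. Otherwise, by Lemma~\ref{lem:cost}, it suffices to bound $\E[\rho_T]$. Condition on the extended run of the leader process. For segment $i$ put $y=x\lceil1/q_i\rceil\le Kx$. Cut $I_i\cap T^+$ greedily into \emph{pieces} and one remainder, as follows.
\begin{itemize}
\item If $2y\le X$, a piece is an interval $J$ with $96y\le\rho_J\le97y$.
\item If $2y>X$, a piece consists of $w=2\lceil y/X\rceil$ blocks. Here $2y\le wX\le4y$.
\end{itemize}
Every piece or remainder $J$ has $\rho_J\le Cy$. Call a piece \emph{dense} if $|J|/x+\alpha_J\le y/4$. In a dense piece, $c_J(a)\le y/4$ for all $a\in M_i$.

Let $\Phi=Z+Z^x$ for the outer monitor. We claim that a dense piece $J$ starting at $s+1$ satisfies
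\begin{equation}\label{eq:growth}
\P\big(\Phi(J)\ge y/4\,\big|\,\cF_s\big)\ge\frac{x}{260X}.
\end{equation}
If $2y\le X$, apply Lemma~\ref{lem:probe} with $\beta=1/x$ and sum over $a\in M_i$. With probability at least $\min\{1/3,\,q_iy/(8X)\}\ge x/(8X)$, there is a success or an admission in $J$. A success gives $Z^x(J)\ge y$, and an admission gives $Z(J)\ge X\ge y$. If $2y>X$, use the last claim of Lemma~\ref{lem:entry}, noting that $wX/8\ge y/4$ and $q_iw\ge x/X$.

Whether $J$ starts in $T$ is $\cF_s$-measurable. All pieces starting in $T$, except possibly the last, lie in $T$. Moreover, $\Phi\le CKX$ at the end of the episode. So \eqref{eq:growth} gives
\[
\frac{x}{260X}\,\E\Big[\sum_{\text{dense pieces starting in }T}y\Big]\le4\,\E[\Phi(T)]+Kx\le CKX.
\]
Dense pieces therefore contribute at most $CKX^2/x$ to $\E[\rho_T]$.

The piece or remainder containing the last step of $T$ contributes at most $CKx\le CKX^2/x$. Any other non-dense piece in $T$ has $\rho_J\le C(|J|/x+\alpha_J)$, and these sum to at most $C(KX^2/x+\alpha_T)$. Any other remainder in $T$ ends a segment $I_i$ and contributes at most $CKx/|M_i|$. These sum to at most $CKx\,h(T)$.
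\end{proof}

Taking $x=x_*$ and using Lemma~\ref{lem:episodes}(ii), we obtain
\begin{equation}\label{eq:R1}
\E[R_N^{(1)}]\le C\,(N/x_*+Kx_*H+B).
\end{equation}

\subsection{Bounding $R_N^{(2)}$}\label{sec:R2}

For $X<x_*$ we can take $x=X$ in Lemma~\ref{lem:R1}. This gives
\begin{equation}\label{eq:R2}
\E[R_N^{(2)}]\le C\Big(\sum_{X<x_*}KX\,\E[n_X]+Kx_*H+B\Big).
\end{equation}
It remains to show that small scales are seldom used. The main step is that the succession process pays only $O(X/q_i)$ for segment $i$.

The constants of Section~\ref{sec:useful} and of \eqref{eq:jumps} do not depend on $C_1$ or $C_2$. We choose $C_1\ge1$ with two properties. First, $\Delta Z\le C_1X/2$ always. Second, with probability at least $1/2$, an inner monitor has $Z_t<\Theta_t$ for as long as all gaps of its leader are at most $1/X$. This is possible by \eqref{eq:jumps} and Lemma~\ref{lem:sound}(i) with $u=2$.

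\begin{lemma}\label{lem:leader}
Suppose $\eps\le1/X$ and every segment meeting $T^+$ has $m_i\ge1$. Run the succession process through $T^+$, ignoring alarms, and let $Z^{\mathrm{in}}$ be the total activity of its monitors. Then
\[
\E[\rho_{T^+}+Z^{\mathrm{in}}]\le C\,\Gamma,\qquad \Gamma=KX(1+h(T^+)),
\]
where $C$ does not depend on $C_2$.
\end{lemma}
\begin{proof}
Replace the segments by their nonempty intersections with $T^+$. Then $\sum_iX/q_i\le\Gamma$.

\emph{Successions.} Call a succession at the end of a step in $I_i$ \emph{good} if the new leader lies in $M_i$. By the choice of $C_1$, a good succession is the last succession in $I_i$ with probability at least $1/2$. So $I_i$ has at most $2$ good successions in expectation. Each succession is good with probability at least $q_i/2$, so $I_i$ has at most $4/q_i$ successions in expectation. Writing $\Theta_{\mathrm{end}}$ for the last threshold of a reign, we get
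\begin{equation}\label{eq:thresholds}
\E\sum_{\text{reigns}}\Theta_{\mathrm{end}}\le C_1\Big(X+4\sum_i\frac X{q_i}+\frac{|T^+|}X\Big)\le C\,\Gamma.
\end{equation}

\emph{Activity.} Within a reign, the increments of $Z$ in steps with $Z_t<\Theta_t$ sum to at most $\Theta_{\mathrm{end}}$. In any other step, $\Delta Z$ is $\Theta_t$ times the conditional probability that the reign ends there. So $\E[Z^{\mathrm{in}}]$ is at most twice the left side of \eqref{eq:thresholds}.

\emph{Regret.} We cut $T^+$ into consecutive \emph{stretches}, each within one reign and one segment. Suppose a stretch starts in $I_i$. Let $q=q_i$, let $\Theta$ be the threshold of its reign just before the stretch, and put
\[
w=2\min\big\{\lceil1/q\rceil,\lceil2\Theta/X\rceil\big\},\qquad\text{so that}\qquad wX\le\min\{4X/q,\ 6\Theta\}.
\]
The stretch ends after $w$ blocks, or with the reign, or with the segment, whichever comes first. The leader's regret in it is at most $901wX$.

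If $w$ blocks for the current leader do not fit in the rest of the segment, the stretch ends a reign or a segment. By \eqref{eq:thresholds}, such stretches contribute at most $C\Gamma$ in expectation.

Otherwise let $I$ be the union of the $w$ blocks. Define $\Lambda$ as the activity gained in the stretch, plus $\Theta$ if it ends with a succession, plus $X/q$ if that succession is good. By the bounds above, the expected sum of $\Lambda$ over these stretches is at most $C\Gamma$. It therefore suffices to show that, given the past,
\begin{equation}\label{eq:charge}
wX\le C\,\E[\Lambda].
\end{equation}
Extend the inner monitor through $I$, ignoring successions. Then $\Lambda\ge\min\{Z(I),\Theta\}$. So \eqref{eq:charge} holds if $|I|/X\ge\Theta/C_1$, and also if $\P(Z(I)>wX/8)\ge1/260$.

Suppose neither is the case. Then the threshold stays in $[\Theta,2\Theta]$ during $I$. Also $|I|/X\le wX/8$, because $Z(I)\ge|I|/X$ always. Hence $c_I(a)\le wX/8$ for all $a\in M_i$, and Lemma~\ref{lem:entry} applies. Its last claim forces $qw<1$. By the definition of $w$, this means $wX\ge4\Theta$. Moreover, (a) and (b) of that lemma hold with probability at least $qw/260$.

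Fix an extended run of the monitor satisfying (a) and (b), and consider the succession coins. The probabilities of ending the reign are at most $1/2$ each, and their sum over $I$ is at most $Z(I)/\Theta\le C$. So the reign reaches each step of $I$ with probability at least $e^{-2C}$.

Let $e$ be the entry from (a). In a step after which $P_e\ge2\Theta$, the activity is at least the threshold. If the reign reaches such a step, then $e$ provides the successor there with probability at least $\Delta P_e/(4\Theta)$. These increments $\Delta P_e$ sum to at least $2\Theta$, since the peak reaches $4\Theta$. A good succession thus has conditional probability at least $e^{-2C}/2$. Therefore
\[
\E[\Lambda]\ge\frac Xq\cdot\frac{qw}{260}\cdot\frac{e^{-2C}}2,
\]
which is \eqref{eq:charge}.
\end{proof}

\begin{lemma}\label{lem:alarm}
If $C_2$ is a sufficiently large universal constant, every episode of scale $X<x_*$ satisfies
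\[
\P(\text{alarm})\le0.6+h(T^+)+\frac{\E[\alpha_T]}{KX}.
\]
\end{lemma}
\begin{proof}
We may assume $X\ge2$. Put $Z^{\mathrm{in}}=0$ when Tsallis-INF is used. By Lemma~\ref{lem:sound}(ii), outside an event of probability $0.1$, an alarm implies $C(\rho_T+KX)+Z^{\mathrm{in}}\ge C_2KX$. For large $C_2$, Markov's inequality then gives, conditionally on either choice of leader process,
\begin{equation}\label{eq:markov}
\P(\text{alarm})\le0.1+\frac{C\,\E[\rho_T+Z^{\mathrm{in}}]}{C_2KX},
\end{equation}
with $C$ independent of $C_2$. There are three cases.

If all segments meeting $T^+$ have $m_i\ge1$, then by Lemma~\ref{lem:leader} and \eqref{eq:markov} the succession process leads to an alarm with probability at most $0.2+h(T^+)$ for large $C_2$. This process is chosen with probability $1/2$, so the claim follows.

Suppose $T^+$ lies in one segment with $m_i=0$, and consider Tsallis-INF. Its loss has conditional mean $5/8-g_t(b_t)/4$. We can regard it as facing an adversary that draws Bernoulli losses with means $5/8-g_t(a)$, simulates the outer monitor from the conditional law given by \eqref{eq:law}, and gives all arms loss $0$ after an alarm. Comparing with the arm in $M_i$ yields $\E[\rho_T-\alpha_T]\le4(4KX+1)$. By \eqref{eq:markov}, the conditional probability of an alarm is at most $0.2+\E[\alpha_T\mid\text{Tsallis-INF}]/(KX)$ for large $C_2$. Averaging over the choice of process proves the claim.

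In the remaining case, $T^+$ contains an endpoint of a segment with $m_i=0$, so $h(T^+)\ge1$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:regret}. Let $B_X$ be the expected sum of $\alpha_T$ over the episodes of scale $X$, so that $\sum_XB_X=B$. For $X<x_*$, Lemma~\ref{lem:alarm} and Lemma~\ref{lem:episodes}(i) and (iii) give
\[
\E[f_X]\le0.6\,\E[f_X+f_{2X}]+8H+\frac{B_X}{KX},
\qquad\text{hence}\qquad
\E[f_X]\le1.5\,\E[f_{2X}]+20H+\frac{2.5B_X}{KX}.
\]
Let $F=\sum_{X<x_*}KX\,\E[f_X]$. Multiply by $KX$, sum over the powers of two below $x_*$, and use $Kx_*f_{x_*}\le5N/x_*$. We obtain
\[
F\le\tfrac34\,(F+5N/x_*)+20Kx_*H+2.5B.
\]
Thus $F\le15N/x_*+80Kx_*H+10B$. By Lemma~\ref{lem:episodes}(iii) again,
\[
\sum_{X<x_*}KX\,\E[n_X]\le F+\tfrac12(F+5N/x_*).
\]
Substituting this in \eqref{eq:R2} and adding \eqref{eq:R1} proves \eqref{eq:goal}, and with it the theorem.\qed

\subsection{Technical lemmas}

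\begin{lemma}\label{lem:ladder}
Let $z_1,\ldots,z_n\le1$ have sum $\Sigma$, and let $y>0$. For at least $\Sigma-y$ indices $u$, all sums $z_{[u:v]}$ with $u\le v\le n$ are positive and $z_{[u:n]}\ge y$.
\end{lemma}
\begin{proof}
For each integer $l\in[0,\Sigma-y]$, let $j\ge0$ be the last index with $z_{[j]}\le l$. Then $j<n$, and $u=j+1$ has the required properties. Since $z_{[j]}\in(l-1,l]$, different $l$ give different $j$.
\end{proof}

The next lemma uses a supermartingale of the type introduced by \citet{azema1979}.

\begin{lemma}\label{lem:peaks}
Consider finitely many walks $w_j$ started at $0$, with running maxima $p_j$. In step $t$, at most one predictably chosen walk moves, by an amount $\xi_t$. Suppose $\E[e^{2\xi_t}\mid\text{past}]\le e^{\eta_t}$, where $\eta_t\ge0$ is predictable. Then with probability at least $1-e^{-u}$, at all times $t$,
\[
\sum_j\log\frac{e^{p_j}+e^{2w_j-p_j}}2\le \eta_{[t]}+u.
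\]
\end{lemma}
\begin{proof}
Let $\phi(p,w)=(e^p+e^{2w-p})/2$. Since $\phi(w,w)=e^w\le \phi(p,w)$, raising a maximum to the new position does not increase $\phi$. So a move multiplies $\phi(p_j,w_j)$ by at most $e^{\eta_t}$ in conditional expectation. Hence $e^{-\eta_{[t]}}\prod_j\phi(p_j,w_j)$ is a supermartingale started at $1$. Apply Ville's inequality.
\end{proof}

\section{Conclusions}

A segment with $m$ good arms costs only $1/m$ of a switch, and a learner can take advantage of this without knowing the segments or their multiplicities. The resulting bound $O(\sqrt{KN(1+H)})$ is optimal up to a constant in the sense of Theorem~\ref{thm:lower}. It removes the logarithms from the bound of \citet{agl2022} in every environment, and improves that bound by a further factor of up to order $\sqrt K$ when good arms are plentiful.

We have not tried to make the constants small. Since $B$ is multiplied by a constant, Theorem~\ref{thm:regret} bounds dynamic regret and does not give switching regret against arbitrary comparators in the sense of \citet{zhang2026}. Nor does it give the dependence on individual phase lengths obtained by \citet{sk2022}. We do not know whether the fractional count remains valid, without logarithms, for arms that are good only on average over a segment.

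\appendix
\section{Auxiliary proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Let $Q'$ be the set of queries in step $t>s$ whose signs are revealed by $\cG_s$. These are the queries of the entries admitted by step $s$ and, for the outer monitor, those of the leader process. An entry is affected only by older entries. Hence the leader and the queries in $Q'$ are determined by earlier revealed signs and coins. By \eqref{eq:law}, so is the joint law of the signs in $Q'$.

The probability of a trajectory is thus a product of two kinds of factors. Those of the first kind involve revealed variables only. Those of the second kind are the probabilities of the monitor's coins, and of its other signs given the past and the revealed signs of the same step. Conditioning on $\cG_s$ leaves exactly the factors of the second kind. By \eqref{eq:law}, under these factors a sign $Y_j$ with $j\notin Q'$ has mean $\kappa_t\mu_j$, where
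\[
\kappa_t=\Big(1+\sum_{i\in Q'}\mu_iY_i\Big)^{-1}\in[2/3,2].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
By Lemma~\ref{lem:cond}, each sign considered below has conditional mean at most $2\rho_t/d$. So Hoeffding's lemma gives, for $\theta\ge0$,
\begin{equation}\label{eq:mgf}
\E[e^{\theta Y}\mid\text{past}]\le\exp(2\theta\rho_t/d+\theta^2/2).
\end{equation}

(i) At time $t$, let $\nu$ be the number of admissions, $\ell$ the number of launches, and $\sigma$ the sum of all signs received by probes. Every count is at least $-1$, so $\sigma+\ell\ge X\nu$. By \eqref{eq:mgf} and the inequality $1+\lambda(e^{1/X}-1)\le e^{1/(4X^2)}$, the process $\exp((\sigma+\ell-\rho_{[t]})/X-t/X^2)$ is a supermartingale. With probability at least $1-e^{-u}$ we therefore have, at all times,
\begin{equation}\label{eq:nu}
X\nu\le\rho_{[t]}+t/X+uX.
\end{equation}

Let $\Pi=\sum_eP_e$ and $\overline V=\sum_eV_e$. Let $\Pi'$ be the part of $\Pi$ gained by entries while they were last in the list. Every other increment of a peak is added twice to the debt of the last entry. On the other hand, the removal rule and \eqref{eq:jumps} give $D_e\le P_e+CX$ for every entry, including removed ones. Hence $\overline V/X+2(\Pi-\Pi')\le\Pi+CX\nu$, that is,
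\begin{equation}\label{eq:debt}
\Pi+\overline V/X\le2\Pi'+CX\nu.
\end{equation}

Split the steps with a nonempty list into maximal intervals with the same last entry. Each begins after an admission or a removal, so there are at most $2\nu$ of them. To each interval attach a walk with increments $dY/(8X)$, taken from its last entry. Then $\Pi'\le8X\sum_jp_j$. By \eqref{eq:mgf}, Lemma~\ref{lem:peaks} applies with $\eta_t=\rho_t/(2X)+d^2/(32X^2)$. The summand of each such walk in that lemma is at least $p_j-1$. So with probability at least $1-e^{-u}$, at all times,
\[
\Pi'\le4\rho_{[t]}+\overline V/(4X)+8X(2\nu+u).
\]
Substituting in \eqref{eq:debt} gives $\Pi+\overline V/(2X)\le8\rho_{[t]}+CX(\nu+u)$. Together with \eqref{eq:nu}, this proves the first statement.

For the second, restrict all sums to the entries admitted after $s$. The stack is empty after the first such admission, so \eqref{eq:nu} holds with $\nu-1$ in place of $\nu$. Older entries only add to the debts, so \eqref{eq:debt} still holds. The rest is unchanged.

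(ii) Fix a power of two $x\le X$. To each probe attach a walk with increments $(Y-1/x)/x$, stopped at the first move after which it is nonpositive. The $x$-height of the probe is $xp_j$, and $w_j\ge-2/x$ always. By \eqref{eq:mgf}, Lemma~\ref{lem:peaks} applies with $\eta_t=\rho_t/(2x)$. The summand of each probe is at least $\log\cosh p_j-4/x$, and $\log\cosh p\ge p/3$ for $p\ge1$. Taking $u=4X/x$, we get
\[
Z_t^x\le3\,(4\ell+\rho_{[t]}/2+4X)\qquad\text{for all $t$ and $x$},
\]
except with probability $\sum_{j\ge0}e^{-4\cdot2^j}<0.02$. By Markov's inequality, $\ell\le5KX$ at time $KX^2$ except with probability $0.025$. Part (i) with $u=4$ fails with probability less than $0.04$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All rewards are Bernoulli. For $0<\delta\le1/4$ we use the relative entropy bounds $\mathrm{kl}(\frac12,\frac12+\delta)\le4\delta^2$ and $\mathrm{kl}(\frac12-\delta,\frac12+\delta)\le9\delta^2$.

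(i) Choose segment lengths $N_i\ge\lfloor N/(m_iH)\rfloor$ that sum to $N$. For segment $i$, fix $l=\lfloor K/m_i\rfloor$ disjoint groups of $m_i$ arms; note that $2\le l\le N_i$. Put $\delta=\frac18\sqrt{l/N_i}$. Give mean $1/2+\delta$ to a uniformly random group, chosen independently across segments, and mean $1/2$ to all other arms.

Condition on the past, and compare with the segment in which all means are $1/2$. By the chain rule, Pinsker's inequality and Jensen's inequality, the expected number of plays in the chosen group is at most
\[
N_i/l+N_i\delta\sqrt{2N_i/l}\le3N_i/4.
\]
The expected regret in the segment is therefore at least
\[
\frac{\delta N_i}4=\frac{\sqrt{lN_i}}{32}\ge\frac1{64m_i}\sqrt{\frac{KN}H}.
\]
Summing over $i$ gives $\sqrt{KNH}/64$ on average over the groups, and hence for some fixed choice of them.

(ii) Put $\delta=8G\sqrt{K/N}\le1/4$, so that $G\sqrt{KN}=\delta N/8$. Give $m$ arms mean $1/2$ and the others mean $1/2-\delta$. By assumption, each suboptimal arm $a$ is played at most $N/8$ times in expectation. If its mean is raised to $1/2+\delta$, it is played at least $7N/8$ times in expectation. The two laws of the history are thus at total variation distance at least $3/4$, so their relative entropy is at least $9/8$. By the chain rule, $a$ is played at least $1/(8\delta^2)$ times in expectation in the original environment. There are at least $K/2$ suboptimal arms, so the regret is at least $K/(16\delta)=\sqrt{KN}/(128G)$.
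\end{proof}

\end{document}
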